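\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{VERSE: The Price of Confidence for\\[2pt]
Peer Certification with Perishable Evidence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
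A device that selects a peer for a model exchange would like a certificate that the peer is the best one at the moment of exchange. If peer quality may drift by $\nu$ per probe, old probes go stale, and drift-aware confidence intervals at level $\delta$ stop shrinking at width of order $(\nu\log(1/\delta))^{1/3}$. This paper asks how long certification takes when the peers happen to stay put, but the certificate must hold under every admissible drift. For any fixed set of peers with binary scores and smallest gap $\Delta$, we prove that as $\nu\to0$: (i) order $\log(1/\delta)$ probes suffice while $\nu\log(1/\delta)$ is below an explicit threshold; (ii) above the threshold, certification remains possible but takes polynomially many probes in $1/\delta$, with an exponent that we determine exactly and that rises from $0$ to $2$; and (iii) once $\log(1/\delta)$ passes $(1+o(1))(\Delta/\nu)\log(\Delta/\nu)$, no number of probes suffices. The rates are attained without knowledge of the means by \textbf{VERSE} (\emph{Vanishing-mean Evidence and Randomised Stopping for Exchange}), which uses stale probes to bound how often the leading peer loses its lead.
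\end{abstract}

% ====================================================================
\section{Introduction}
\label{sec:intro}

In decentralised learning, a receiver can probe its neighbours cheaply before it commits to an expensive model transfer. The neighbours keep training meanwhile, so each probe describes a model that is already changing. \citet{prose} calls such evidence \emph{perishable}. His policy, PROSE, widens a Hoeffding interval by the drift envelope $\nu$ times the mean age of the probes, and certifies a peer whose interval lies above all the others. He proves that this certificate is correct under drift. His bound on the number of probes needed to obtain it assumes that there is no drift.

That assumption matters. If probes take unit time, then $k$ of them have mean age at least $(k-1)/2$. The half-width is therefore at least $\sqrt{\log(1/\delta)/(2k)}+\nu(k-1)/2$, which never falls below order $(\nu\log(1/\delta))^{1/3}$. The penalty is paid even if the peers do not move, because the receiver does not know this. We ask: \emph{how long does it take to certify the best of several steady peers, if the certificate must remain valid should they drift?}

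One might expect certification to be quick when the gaps exceed the cube-root width and impossible otherwise. The second half of this guess is false. An old probe says nothing directly about the present, but many old probes can show that the leader is \emph{rarely} overtaken. A receiver that then stops at an unpredictable time is unlikely to hit one of the rare bad moments. We determine how much this gains and where it ends. \Cref{tab:regimes} gives the answer.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Regime & Demand $\kappa=\nu\log(1/\delta)$ & Optimal number of probes\\
\midrule
Logarithmic & $0<\kappa<\kappa^\star$ & $\Theta(\log(1/\delta))$\\
Polynomial & $\kappa^\star<\kappa=O(1)$ & $\delta^{-\Lambda^{-1}(\kappa)/\kappa+o(1)}$\\
 & $1\ll\kappa\le(1-\eps)\Delta\log(1/\nu)$ & $\delta^{-2+o(1)}$\\
Impossible & $\kappa\ge(1+\eps)\Delta\log(1/\nu)$ & $\infty$\\
\bottomrule
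\end{tabular}
\caption{The cost of certification as $\nu\to0$ (\Cref{thm:regimes}). Here $\Delta$ is the smallest gap, $\Lambda$ is defined in \eqref{eq:Lambda}, and $\kappa^\star=\Lambda(0)$.}
\label{tab:regimes}
\end{table}

\paragraph{Contribution and scope.}
We study the certification step alone. All lower bounds hold for arbitrary adaptive, randomised policies.
\begin{enumerate}
\item \textbf{The exact confidence exponent.} Within $e^{\gamma/\nu}$ probes, the smallest attainable error level is $e^{-(\Lambda(\gamma)+o(1))/\nu}$, where $\Lambda$ is given by a variational formula (\Cref{sec:formulation,sec:regimes}).
\item \textbf{Two obstructions.} Rare reversals of the ranking are hard to detect, which gives a strong converse. Sufficiently rare reversals can be masked \emph{exactly}, which puts a ceiling on confidence at every horizon (\Cref{sec:converse}).
\item \textbf{Randomised auditing.} Both bounds are matched using a statistic whose mean is non-negative under every admissible drift and nearly zero for steady peers (\Cref{sec:audit}).
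\item \textbf{Explicit cases.} We determine the order of the threshold $\kappa^\star$, reduce $\Lambda$ to two scalar minimisations for a symmetric pair of peers, and treat contacts of random duration (\Cref{sec:limits}).
\end{enumerate}
\Cref{sec:policy} removes the need to know the means.

% ====================================================================
\section{Related Work}
\label{sec:related}

\paragraph{Best-arm identification under drift.}
For stationary arms, \citet{gk} identify the optimal constant in front of $\log(1/\delta)$. Our threshold $\kappa^\star$ is an age-dependent form of their max--min problem. \citet{zierahn} keep the logarithmic rate under adversarial shifts that are common to all arms and so preserve the ranking. \citet{baby} allow the ranking to change, and study fixed-budget identification at a prescribed target time. \citet{sahu} build confidence sequences for current means under H\"older drift by adding a bias term, as \citet{prose} does in the Lipschitz case. We know of no earlier result exhibiting the polynomial regime or locating the ceiling in \Cref{tab:regimes}.

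\paragraph{Choosing when to commit.}
At a prescribed point, honest confidence intervals cannot adapt to a function that is smoother than assumed \citep{low}. The idea that a forecaster gains by choosing its moment at random is due to \citet{drucker} and was developed by \citet{qv}. It also underlies adversarial verification of quantum states, where both $\log(1/\delta)$ and $1/\delta$ scalings occur \citep{zh}. In our problem the bad moments are seen only through noise and are linked by the drift envelope.

\paragraph{Sparse detection and moment matching.}
The rarity term \eqref{eq:rarity} is a bandit version of the sparse-mixture detection boundary of \citet{ingster}, \citet{dj} and \citet{cw}. The likelihood term beside it is related to the error trade-off of \citet{hoeffding}. Lower bounds from priors with matching moments are a standard device \citep{lns}. These ingredients do not by themselves give a valid certificate, since drift elsewhere can cancel the traces of a reversal. \Cref{lem:vanish} limits this cancellation, and \Cref{thm:ceiling} exploits what remains of it.

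% ====================================================================
\section{The Drift-Safe Certification Problem}
\label{sec:model}

\subsection{Peers, probes, and drift}
There are $K\ge2$ peers, and each probe takes one unit of time. An \emph{environment} is a deterministic array $m_j(t)\in[0,1]$ with $|m_j(t+1)-m_j(t)|\le\nu$. At time $t=1,2,\ldots$ the receiver probes a peer $J_t$ and sees a fresh score $X_t\sim\mathrm{Bernoulli}(m_{J_t}(t))$. A \emph{policy} chooses $J_t$ from the past and an independent random seed. It may stop at a time $\tau$ and certify a peer $b$.

\begin{definition}[Soundness]
A policy is \emph{$\delta$-sound} if, in every environment $m$,
\[
\Prb_m\Bigl(\tau<\infty,\ m_b(\tau)\le\max_{j\ne b}m_j(\tau)\Bigr)\le\delta .
\]
\end{definition}

This is the certification guarantee of \citet{prose}, with a common drift envelope, equal transfer-survival probabilities and a non-binding fallback. A score $X\in[0,1]$ can be replaced by a coin of bias $X$. Our positive results therefore hold for all independent bounded scores, while the converses concern binary scores.

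\subsection{Calm environments and the cost of certification}
Fix $\mu\in(0,1)^K$ with $\mu_1>\mu_2\ge\cdots\ge\mu_K$. For $y\in[0,1]$ write $y[1]=y$ and $y[0]=1-y$, and let $\kl$ be the binary relative entropy. Put
\[
n=1/\nu,\qquad \Delta_j=\mu_1-\mu_j,\qquad \Delta=\Delta_2,\qquad d=\Delta/2,\qquad \mu_*=\min_{j,x}\mu_j[x].
\]
A time is \emph{bad} if peer $1$ is not strictly best then. An environment is \emph{$\eta$-calm} if $|m_j(t)-\mu_j|\le\eta$ for all $j,t$. We write $\rho=\max\{\nu,\eta\}$, and $\Prb_\mu$ refers to the constant environment.

Let $\delta^\star_\eta(H)$ be the infimum of those $\delta$ for which some $\delta$-sound policy satisfies
\begin{equation}
\Prb_m(\tau\le H,\ b=1)\ge\tfrac12\quad\text{for every $\eta$-calm $m$.}
\label{eq:complete}
\end{equation}
For $H=\infty$ read $\tau<\infty$. The \emph{certification time} $T^\star(\delta)$ is the least integer $H$ for which some $\delta$-sound policy satisfies \eqref{eq:complete} with $\eta=0$, and is $\infty$ if there is none. Calmness is needed only for termination. Soundness is always required in every environment.

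% ====================================================================
\section{The Variational Formulation}
\label{sec:formulation}

\subsection{Excursions and patterns}
Near a time $t_0$ we use the coordinate $s=(t-t_0)/n$. After linear interpolation, each mean is $1$-Lipschitz in $s$.

An \emph{excursion} is a map $\lambda:\mathbb R\to(0,1)^K$ that has $1$-Lipschitz coordinates, equals $\mu$ outside a bounded interval, and satisfies $\lambda_1(0)\le\max_{j\ne1}\lambda_j(0)$. For $j\ge2$ and $y\in[\mu_j,\mu_1]$, the \emph{tent} $\lambda^{j,y}$ is the excursion with
\[
\lambda^{j,y}_1(s)=\min\{\mu_1,y+|s|\},\qquad \lambda^{j,y}_j(s)=\max\{\mu_j,y-|s|\},
\]
and all other coordinates constant. We write $g=\lambda^{2,\mu_1-d}$ for the symmetric tent. Since $\Delta\le\mu_1$ and $\Delta\le1-\mu_2$,
\begin{equation}
g_j(s)[x]\ge\mu_j[x]/2\qquad\text{for all }j,s,x.
\label{eq:half}
\end{equation}

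A \emph{pattern} on $I\subseteq\mathbb R$ is a measurable family $(p_s)_{s\in I}$ of distributions on pairs $(j,x)$. It records which peers are probed near $s$ and which scores they return. Its divergence from $\lambda$ is
\[
D(p\|\lambda)=\int_I\sum_{j,x}p_s(j,x)\log\frac{p_s(x\mid j)}{\lambda_j(s)[x]}\,ds ,
\]
and the integrand is non-negative. Patterns form a convex set that is compact and metrisable in the weak$^*$ topology of $L^\infty$. On bounded $I$, the map $D(\cdot\|\mu)$ is convex and $L^2$-continuous, hence weak$^*$ lower semicontinuous. Taking a supremum over bounded subsets extends this to every $I$. Consequently
\[
\Pset_\gamma=\{\text{patterns $p$ on $(-\infty,0]$}:D(p\|\mu)\le\gamma\}
\]
is convex and compact.

\subsection{The confidence function}
For a pattern $p$ on $(-\infty,0]$ and an excursion $\lambda$, define
\begin{align}
\ell(p,\lambda)&=\int_{-\infty}^0\sum_{j,x}p_s(j,x)\log\frac{\mu_j[x]}{\lambda_j(s)[x]}\,ds,\notag\\
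\psi_\lambda(\alpha)&=\int_{\mathbb R}\max_j\log\sum_x\lambda_j(s)[x]^\alpha\mu_j[x]^{1-\alpha}\,ds,\qquad
r(\gamma,\lambda)=\min_{1\le\alpha\le2}\frac{\gamma+\psi_\lambda(\alpha)}{\alpha}.
\label{eq:rarity}
\end{align}
The \emph{confidence function} is
\begin{equation}
\Lambda(\gamma)=\sup_{p\in\Pset_\gamma}\ \inf_{\lambda}\ \bigl\{\ell(p,\lambda)+r(\gamma,\lambda)\bigr\},\qquad\gamma\ge0,
\label{eq:Lambda}
\end{equation}
where the infimum is over all excursions.

The formula has the following reading. A receiver with $e^{\gamma n}$ probes can wait for any pattern in $\Pset_\gamma$ to occur by chance. That pattern carries log-likelihood $n\ell$ against a present excursion $\lambda$. The environment, for its part, can repeat $\lambda$ with frequency $e^{-nr}$ without being noticed.

We use the minimax theorem of \citet{sion} in this form: on a product of compact convex sets, $\min\max=\max\min$ for a real function that is convex and lower semicontinuous in the minimising variable, and concave and upper semicontinuous in the other.

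\begin{lemma}[Duality]
\label{lem:dual}
Let $f_s(j,x)$ be continuous in $s$ on a compact interval $I$. For patterns $p$ on $I$ put
\[
\langle p,f\rangle=\int_I\sum_{j,x}p_s(j,x)f_s(j,x)\,ds,\qquad
\Phi_f(\beta)=\int_I\max_j\log\sum_x\mu_j[x]e^{\beta f_s(j,x)}\,ds .
\]
\begin{enumerate}
\item[(a)] For $\gamma>0$, $\ \max\{\langle p,f\rangle:D(p\|\mu)\le\gamma\}=\inf_{\beta>0}(\gamma+\Phi_f(\beta))/\beta$.
\item[(b)] If the excursion $\lambda$ equals $\mu$ outside $I$, then
\[
\min_p\Bigl\{D(p\|\lambda)+\tfrac12\bigl[\gamma-D(p\|\mu)\bigr]_+\Bigr\}=\gamma-r(\gamma,\lambda).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The Gibbs variational formula, applied at each $s$, gives
\begin{equation}
\max_p\{\beta\langle p,f\rangle-D(p\|\mu)\}=\Phi_f(\beta).
\label{eq:gibbs}
\end{equation}
Part (a) is Lagrange duality with multiplier $1/\beta$. It applies because the constraint is convex and a pattern with $D(p\|\mu)=0$ is strictly feasible.

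For (b) take $f_s(j,x)=\log(\lambda_j(s)[x]/\mu_j[x])$, so that $\Phi_f=\psi_\lambda$. The objective is the maximum over $\theta\in[0,\frac12]$ of $\theta\gamma+(1-\theta)D(p\|\mu)-\langle p,f\rangle$. Exchange the minimum and maximum, and put $\alpha=1/(1-\theta)$. By \eqref{eq:gibbs} the inner minimum is $\gamma-(\gamma+\psi_\lambda(\alpha))/\alpha$.
\end{proof}

\begin{lemma}[Tents are the smallest reversals]
\label{lem:tent}
Let $\lambda$ have $1$-Lipschitz coordinates and satisfy $\lambda_1(0)\le\lambda_j(0)$ for some $j\ge2$. Let $y$ be the point of $[\mu_j,\mu_1]$ nearest to $\lambda_1(0)$. Then $\lambda^{j,y}_k(s)$ lies between $\mu_k$ and $\lambda_k(s)$ for all $k,s$.
\end{lemma}
\begin{proof}
There is nothing to prove where the tent equals $\mu_k$. If $y+|s|<\mu_1$, then $\lambda_1(0)\le y$, so $\lambda_1(s)\le y+|s|$. If $y-|s|>\mu_j$, then $y\le\lambda_1(0)\le\lambda_j(0)$, so $\lambda_j(s)\ge y-|s|$.
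\end{proof}

\begin{proposition}[Shape of the confidence function]
\label{prop:shape}
The function $\Lambda$ is concave and continuous on $[0,\infty)$, and $\Lambda(\gamma)-\gamma/2$ is non-decreasing and bounded. Moreover
\begin{equation}
\Lambda(0)=\kappa^\star:=\sup_\omega\ \min_{j,y}\int_0^1\sum_k\omega_k(a)\,\kl\bigl(\mu_k,\lambda^{j,y}_k(a)\bigr)\,da>0,
\label{eq:kappa}
\end{equation}
where the allocation $\omega$ assigns a distribution over peers to each age $a\in[0,1]$.
\end{proposition}
\begin{proof}
Jensen's inequality gives $\psi_\lambda\ge0$ on $[1,2]$, and $\psi_\lambda(1)=0$. Hence $0\le r(\gamma,\lambda)\le\gamma$. Patterns in $\Pset_0$ have the form $p_s(k,x)=\omega_k(-s)\mu_k[x]$, so \Cref{lem:tent} gives \eqref{eq:kappa}. The uniform allocation shows that $\kappa^\star>0$.

The infimum in \eqref{eq:Lambda} is over affine functions of $(p,\gamma)$, and the constraint is jointly convex. So $\Lambda$ is concave. Both $\Pset_\gamma$ and $r(\gamma,\lambda)-\gamma/2$ increase with $\gamma$, which gives the monotonicity. Taking $\lambda=g$ and $\alpha=2$, and using \eqref{eq:half}, gives $\Lambda(\gamma)\le\gamma/2+\psi_g(2)/2+d\log2$.

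Concavity gives continuity on $(0,\infty)$. For continuity at $0$, let $\gamma_i\downarrow0$ and choose $p^i\in\Pset_{\gamma_i}$ optimal to within $1/i$. A subsequence converges to some $p\in\Pset_0$. Then $\lim_i\Lambda(\gamma_i)\le\ell(p,\lambda)$ for every $\lambda$, so the limit is at most $\Lambda(0)$.
\end{proof}

% ====================================================================
\section{Hidden Excursions and the Limits of Certification}
\label{sec:converse}

A sound policy remains sound when the environment is drawn at random. We use two such random environments. Throughout, the policy goes on probing peer $1$ after $\tau$, so that all likelihood ratios are defined.

\subsection{Excursions too rare to detect}
Let the excursion $\lambda$ equal $\mu$ outside $(-R,R)$. The evidence against its being centred at time $t$ is
\[
\ell_t^\lambda=\sum_{1\le u\le t}\log\frac{\mu_{J_u}[X_u]}{\lambda_{J_u}((u-t)/n)[X_u]} .
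\]

\begin{lemma}[Sparse insertion]
\label{lem:sparse}
Let $1\le H<\infty$ and $\alpha\in[1,2]$. Let $\Psi$ be the sum of the integrand of $\psi_\lambda(\alpha)$ over $s\in\mathbb Z/n$, and put $q=(8He^\Psi)^{-1/\alpha}$. Fix $z\in\mathbb R$ and a residue class $\mathcal C$ modulo $2\lceil Rn\rceil+1$. For every $\delta$-sound policy, the event $G=\{\tau\le H,\ \tau\in\mathcal C,\ b=1,\ \ell^\lambda_\tau\le z\}$ satisfies
\[
\Prb_\mu(G)^2\le2\delta\,(1+e^z/q).
\]
\end{lemma}
\begin{proof}
Consider the disjoint blocks of length $2\lceil Rn\rceil+1$ centred at the points of $\mathcal C\cap[1,H]$. There are at most $H$ of them. Start from the constant environment and insert $\lambda$ in each block independently with probability $q<\frac12$. Let $\Gamma_t$ be the likelihood ratio of this mixture to $\Prb_\mu$ at time $t$. It is a positive $\Prb_\mu$-martingale.

Across one block, $\Gamma$ is multiplied by $1+Y$, where $Y=q(L-1)$ and $L$ is the likelihood ratio of $\lambda$ on that block. Conditioning one probe at a time shows that, given the earlier blocks, $\E_\mu L=1$ and $\E_\mu L^\alpha\le e^\Psi$. This also holds for a truncated first block, because the terms of $\Psi$ are non-negative. For $Y\ge-\frac12$,
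\[
\frac1{1+Y}=1-Y+\frac{Y^2}{1+Y}\le1-Y+2|Y|^\alpha .
\]
The conditional mean of $1/(1+Y)$ is thus at most $1+2q^\alpha(e^\Psi+1)\le1+1/(2H)$. So $\E_\mu[1/\Gamma]\le2$ at the end of the last block. As $1/\Gamma_t$ is a submartingale, $\E_\mu[\one_G/\Gamma_\tau]\le2$.

At a centre $t$, the posterior probability that the current block carries $\lambda$ is $qe^{-\ell^\lambda_t}/(1-q+qe^{-\ell^\lambda_t})$. On $G$, at $t=\tau$, this is at least $1/(1+e^z/q)$. Certifying peer $1$ at the centre of such a block is an error. Therefore $\E_\mu[\one_G\Gamma_\tau]\le\delta(1+e^z/q)$. The Cauchy--Schwarz inequality combines the two bounds.
\end{proof}

\begin{theorem}[Strong converse]
\label{thm:converse}
Let $\gamma>0$ and $\kappa>\Lambda(\gamma)$. There is $c>0$ such that, for all small $\nu$, every $e^{-\kappa/\nu}$-sound policy has $\Prb_\mu(\tau\le e^{\gamma/\nu},\,b=1)\le e^{-c/\nu}$.
\end{theorem}
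\begin{proof}
Choose $\gamma'>\gamma$ and $\kappa'$ with $\Lambda(\gamma')<\kappa'<\kappa$. The open sets $\{p:\ell(p,\lambda)+r(\gamma,\lambda)<\kappa'\}$ cover $\Pset_{\gamma'}$. Take a finite subcover, given by excursions $\lambda^1,\ldots,\lambda^M$ that equal $\mu$ outside some $(-R,R)$. Write $r_a=r(\gamma,\lambda^a)$. By the minimax theorem there is a probability vector $\pi$ with
\[
\max_{p\in\Pset_{\gamma'}}\sum_a\pi_a\bigl(\ell(p,\lambda^a)+r_a\bigr)<\kappa'.
\]
Put $f_s(j,x)=\sum_a\pi_a\log(\mu_j[x]/\lambda^a_j(s)[x])$ on $[-R,0]$. A pattern on $[-R,0]$ extends to the half-line with no added divergence. So \Cref{lem:dual}(a) supplies $\beta>0$ with
\begin{equation}
\sum_a\pi_ar_a+\frac{\gamma'+\Phi_f(\beta)}{\beta}\le\kappa'.
\label{eq:beta}
\end{equation}

The integrand of $\Phi_f(\beta)$ is continuous, and it is non-negative by Jensen's inequality. Conditioning one probe at a time gives, uniformly in $t$ and in the policy,
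\[
\E_\mu\exp\Bigl(\beta\sum_a\pi_a\ell_t^{\lambda^a}\Bigr)\le e^{n\Phi_f(\beta)+o(n)} .
\]
Apply Markov's inequality and a union bound over $t\le H=e^{\gamma n}$. Outside an event of probability $e^{-(\gamma'-\gamma)n+o(n)}$, every such $t$ has $\beta\sum_a\pi_a\ell_t^{\lambda^a}\le n(\gamma'+\Phi_f(\beta))$. By \eqref{eq:beta}, every such $t$ then has $\ell_t^{\lambda^a}\le n(\kappa'-r_a)$ for some $a$.

Apply \Cref{lem:sparse} to each $a$ and each of the $O(n)$ residue classes. Take $z=n(\kappa'-r_a)$ and the $\alpha$ that attains $r_a$, so that $1/q=e^{nr_a+o(n)}$. Each resulting event has probability at most $e^{-(\kappa-\kappa')n/2+o(n)}$. Summing proves the theorem.
\end{proof}

\subsection{Excursions that leave no trace}
Sparse insertions are eventually detected. Small compensating movements, however, can make them invisible at every horizon.

\begin{theorem}[Confidence ceiling]
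\label{thm:ceiling}
There is an absolute constant $C$ with the following property. If $\rho\le\min\{\mu_*/2,\Delta/8\}$, then for every $\delta$-sound policy some $\eta$-calm environment $m$ has
\[
\Prb_m(\tau<\infty,\ b=1)\le\delta\,(C\Delta/\rho)^{\Delta/\nu}.
\]
\end{theorem}
\begin{proof}
Let $w=\lceil d/\nu\rceil$, $k=2w-1$ and $q=(\rho/(2e\Delta))^k$. A \emph{profile} is a vector $(\vartheta_u)_{|u|<w}$, extended by zero. Placing it at time $t$ means setting $m_1(t+u)=\mu_1-\vartheta_u$ and $m_2(t+u)=\mu_2+\vartheta_u$. The tent $g$ has profile $\vartheta^\circ_u=d-\nu|u|$.

\emph{Matching moments.} We construct laws $Q_0,Q_1$ on $\nu$-Lipschitz profiles that agree on all multilinear polynomials. The law $Q_0$ will be supported on profiles bounded by $\eta$, and $Q_1$ will give mass at least $q$ to $\vartheta^\circ$.

If $\eta\le\nu$, let $Q_0$ be the point mass at $0$. Let $Q_1$ give mass $q$ to $\vartheta^\circ$ and, for each $\sigma\in\{\pm1\}^k$, mass
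\[
2^{-k}\Bigl(1-q\prod_u(1+2\vartheta_u^\circ\sigma_u/\nu)\Bigr)
\]
to $\nu\sigma/2$. These masses are non-negative because $q(1+\Delta/\nu)^k\le1$, and the total is $1$. The monomial on a non-empty set $S$ has mean $q\prod_S\vartheta^\circ_u-q(\nu/2)^{|S|}\prod_S(2\vartheta_u^\circ/\nu)=0$, as required.

If $\eta>\nu$, put $a_i=i\eta/(k\Delta)$ for $0\le i\le k$. For multilinear $F$, the polynomial $a\mapsto F(a\vartheta^\circ)$ has degree at most $k$. Lagrange interpolation gives $F(\vartheta^\circ)=\sum_ic_iF(a_i\vartheta^\circ)$, where the $c_i$ do not depend on $F$, sum to $1$, and satisfy
\[
\sum_i|c_i|\le\sum_i\frac{(k\Delta/\eta)^k}{i!\,(k-i)!}=\frac{(2k\Delta/\eta)^k}{k!}\le\frac1q .
\]
Move the terms with $c_i<0$ to the left and divide by $\sum_i[c_i]_+$. The left side defines $Q_1$ and the right side defines $Q_0$.

\emph{Random placement.} Mark each integer independently with probability $\frac12$. Call $t$ a \emph{centre} if it is the only mark in $[t-2w,t+2w]$. Attach to every integer an independent profile from $Q_i$, and place the profiles attached to centres. They do not overlap, so this defines a random environment. Let $\mathsf P_i$ be the resulting law. Under $\mathsf P_0$ the environment is $\eta$-calm.

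Let $G_t=\{\tau=t,\,b=1\}$. Let $\mathsf P^t$ be obtained from $\mathsf P_0$ by resetting the marks in $[t-2w,t+2w]$ so that $t$ is a centre, and attaching $\vartheta^\circ$ to $t$. Given the marks and the seed, the probability of a transcript is multilinear in each profile. Hence replacing $Q_0$ by $Q_1$ at the other centres does not change $\mathsf P^t(G_t)$. Soundness under $\mathsf P_1$ now gives
\[
\delta\ge q\,2^{-4w-1}\sum_t\mathsf P^t(G_t).
\]
Up to time $t$, the modification that defines $\mathsf P^t$ changes the means at no more than $5w$ times. At each of them, a score $x$ from peer $j$ has probability at most $3\mu_j[x]/2$ before the modification. Afterwards it has probability at least $\mu_j[x]/2$, by \eqref{eq:half} and $\eta\le\mu_*/2$. So $\mathsf P^t(G_t)\ge3^{-5w}\mathsf P_0(G_t)$, and
\[
\mathsf P_0(\tau<\infty,\,b=1)\le\delta\,2^{4w+1}3^{5w}(2e\Delta/\rho)^k .
\]
The theorem follows from $k\le\Delta/\nu+1$ and $\Delta/\rho\le e^{\Delta/\nu}$.
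\end{proof}

% ====================================================================
\section{Certification by Randomised Auditing}
\label{sec:audit}

\subsection{Certification from fresh evidence}
Below the threshold, one window of probes is enough.

\begin{proposition}[Single-window certification]
\label{prop:fast}
Let $0<\kappa<\kappa^\star$. There is $\eta>0$ such that, as $\nu\to0$, an $e^{-\kappa/\nu}$-sound policy certifies peer $1$ at time $\lceil1/\nu\rceil$ with probability $1-o(1)$, uniformly over $\eta$-calm environments.
\end{proposition}
\begin{proof}
Continuous allocations are dense in $L^1$, so some continuous $\omega$ has value above $\kappa$ in \eqref{eq:kappa}. Put $T=\lceil n\rceil$ and draw $J_t$ independently from $\omega((T-t)/n)$. Certify peer $1$ at time $T$ if $\ell_T^\lambda\ge\kappa n$ for every tent $\lambda$. Otherwise never stop.

Suppose $T$ is bad, and take the tent $\lambda$ given by \Cref{lem:tent}. If peer $k$ is probed when its mean is $m$ and its tent value is $z$, then
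\[
\E\,\frac{\mu_k[X]}{z[X]}=1+\frac{(m-z)(\mu_k-z)}{z(1-z)}\le1 .
\]
Thus $\E\exp(\ell_T^\lambda)\le1$, and Markov's inequality gives soundness.

In an $\eta$-calm environment, $\ell_T^{\lambda^{j,y}}/n$ has mean within $O(\eta)+o(1)$ of the integral in \eqref{eq:kappa} and variance $O(1/n)$. It is also uniformly Lipschitz in $y$. Chebyshev's inequality on a fixed fine grid of values of $y$ completes the proof.
\end{proof}

\subsection{Audit schemes}
An \emph{audit scheme} divides time into $N$ blocks, each with a designated centre. In each block it draws one of $M+1$ roles uniformly at random. Each role has its own probing schedule.
\begin{itemize}
\item In the \emph{test} role, it certifies peer $1$ at the centre if an event $A$ occurs. This event depends only on fresh coins and the block's scores up to the centre.
\item In \emph{audit} role $a\in\{1,\ldots,M\}$, it computes a statistic $Z_a\in[-1,1]$ from the block and adds it to a total $S_a$. If $S_a$ reaches a threshold $B_a$, the scheme abandons the episode.
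\end{itemize}

\begin{lemma}[Guarantee of an audit scheme]
\label{lem:audit}
Suppose that, for positive numbers $\pi_0,\pi_a,u_a,\xi_a,v_a$:
\begin{enumerate}
\item[(i)] $\E Z_a\ge0$ for all $a$, in every block of every environment;
\item[(ii)] every block with a bad centre has a \emph{class} $a$ for which $\E Z_a\ge u_a$ and $\Prb(A)\le\pi_a$;
\item[(iii)] in every block of an $\eta$-calm environment, $\Prb(A)\ge\pi_0$, $\E Z_a\le\xi_a$ and $\E Z_a^2\le v_a$ for all $a$.
\end{enumerate}
Take $B_a=N\xi_a+z\sqrt{Nv_a}$ with $z>0$. Then the scheme is $\delta$-sound with $\delta=\sum_a\pi_a(B_a+1)/u_a$. In an $\eta$-calm environment it fails to certify with probability at most $M/z^2+e^{-N\pi_0/(M+1)}$.
\end{lemma}
\begin{proof}
Let $V_a$ be the expected number of blocks of class $a$ that the scheme enters. Entering a block is independent of its role and scores. By (i) and (ii), the final value of $S_a$ has mean at least $u_aV_a/(M+1)$. This final value never exceeds $B_a+1$. The error probability is at most $\sum_a\pi_aV_a/(M+1)$, which proves soundness.

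In a calm environment, run all $N$ blocks without stopping. By Kolmogorov's maximal inequality, $S_a$ reaches $B_a$ with probability at most $z^{-2}$. The probability that no test succeeds is at most $e^{-N\pi_0/(M+1)}$.
\end{proof}

Condition (i) is the delicate one. The mean of any statistic is multilinear in the peers' means, so it has no strict local minimum at $\mu$. The drift envelope supplies an approximate minimum, because consecutive means nearly agree.

\begin{lemma}[A vanishing-mean statistic]
\label{lem:vanish}
Let $1\le k\le d/\nu-1$. Probe peer $j$ at times $t_0-k+1,\ldots,t_0+k$, call the scores $Y_1,\ldots,Y_{2k}$, and put
\[
W_{j,k}=\frac12\prod_{i=1}^k\Bigl((Y_{2i-1}-\mu_j)(Y_{2i}-\mu_j)+\frac{\nu^2}4\Bigr).
\]
Then $|W_{j,k}|\le1$, and $\E W_{j,k}\ge0$ in every environment. In an $\eta$-calm environment, $\E W_{j,k}\le(2\rho^2)^k$. If $t_0$ is bad, then $\E W_{j,k}\ge\frac12(d/e)^{2k}$ for some $j$.
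\end{lemma}
\begin{proof}
We have $|W_{j,k}|\le\frac12(1+\nu^2/4)^k\le1$. The factors are independent. Each has mean $\vartheta\vartheta'+\nu^2/4$, where $\vartheta,\vartheta'$ are consecutive values of $m_j-\mu_j$. This is non-negative because $\vartheta\vartheta'\ge-(\vartheta-\vartheta')^2/4$. It is at most $2\rho^2$ in a calm environment.

If $t_0$ is bad, some $j$ has $|m_j(t_0)-\mu_j|\ge d$. For $|u|\le k$, the deviation at $t_0+u$ then has the same sign and has size at least $d-\nu|u|\ge d(1-|u|/(k+1))$. Hence
\[
2\,\E W_{j,k}\ge\bigl(d^k\,k!/(k+1)^k\bigr)^2\ge(d/e)^{2k}.\qedhere
\]
\end{proof}

\subsection{Attaining the confidence function}
We first turn patterns into events by the method of types.

\begin{lemma}[Realising a pattern]
\label{lem:types}
Let $p$ be a pattern on a finite union $I$ of bounded intervals, and let $\zeta,\eps>0$. For all large $n$ there are a probing schedule on the times with $s\in I$ and an event $A(p)$ such that
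\[
\bigl|n^{-1}\log\Prb_\lambda(A(p))+D(p\|\lambda)\bigr|\le\eps
\]
whenever the scores are independent bits with $1$-Lipschitz means $\lambda_j(s)\in[\zeta,1-\zeta]$.
\end{lemma}
\begin{proof}
Divide $I$ into cells of length at most $h$, and let $\bar p$ be the cellwise average of $p$. As $h\to0$ we have $\bar p\to p$ in $L^1$. The integrand of $D$ is bounded and uniformly continuous, so $D(\bar p\|\lambda)\to D(p\|\lambda)$ uniformly in $\lambda$.

In a cell $I'$, choose non-negative integers $n_{j,x}=n|I'|\bar p(j,x)+O(1)$ that sum to the number of times in the cell. Probe peer $j$ on $n_{j,0}+n_{j,1}$ of these times, and require exactly $n_{j,1}$ ones. Let $A(p)$ be the event that all requirements hold. Freezing $\lambda$ on each cell changes the log-probability of each score by $O(h/\zeta)$. Stirling's formula then gives $n^{-1}\log\Prb_\lambda(A(p))=-D(\bar p\|\lambda)+O(|I|h/\zeta)+o(1)$, uniformly in $\lambda$. Take $h$ small.
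\end{proof}

\begin{theorem}[Optimal auditing]
\label{thm:achieve}
Let $\gamma>0$ and $0<\kappa<\Lambda(\gamma)$. There is $\eta>0$ such that, as $\nu\to0$, an $e^{-\kappa/\nu}$-sound audit scheme certifies peer $1$ within $e^{\gamma/\nu}$ probes with probability $1-o(1)$, uniformly over $\eta$-calm environments.
\end{theorem}
\begin{proof}
By continuity, choose $0<\gamma_0<\gamma$, $\kappa_0>\kappa$ and $p\in\Pset_{\gamma_0}$ such that
\begin{equation}
\ell(p,\lambda)+r(\gamma_0,\lambda)\ge\kappa_0\quad\text{for every excursion }\lambda .
\label{eq:goodp}
\end{equation}
Fix a small $\eps>0$, put $R=1/\eps$, and use blocks of $2\lceil Rn\rceil+1$ probes centred at $s=0$. Constants in $O(\eps)$ depend only on $\mu$, and $n$ is taken large after all other parameters are fixed.

\emph{Step 1: filtering.} For $|s|\le R$ put $c_1(s)=1-\eps\max\{1,|s|\}$ and $c_2(s)=\eps[1-|s|]_+$. On probing $j$ at position $s$, keep the score with probability $c_1(s)$, replace it by a fair coin with probability $c_2(s)$, and otherwise replace it by a coin of bias $\mu_j$. The filtered score has mean
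\[
\widetilde m_j(s)=\mu_j+c_1(s)\bigl(m_j(s)-\mu_j\bigr)+c_2(s)\bigl(\tfrac12-\mu_j\bigr).
\]
This lies in $[\eps\mu_*,1-\eps\mu_*]$ and equals $\mu_j$ at $\pm R$. Its slope is at most $(1-\eps)+\eps=1$ in absolute value, both inside and outside $[-1,1]$. Also $\widetilde m_j(0)=(1-\eps)m_j(0)+\eps/2$, so the ranking at the centre is preserved. Hence, if the centre is bad, $\widetilde m$ extended by $\mu$ is an excursion.

These excursions form a totally bounded set in the uniform norm. We may therefore choose finitely many of them, $\lambda^1,\ldots,\lambda^{M'}$, independently of $n$, so that each block with a bad centre has an index $l$ with
\begin{equation}
|D(p'\|\widetilde m)-D(p'\|\lambda^l)|\le\eps\quad\text{for every pattern $p'$ on a subset of $[-R,R]$.}
\label{eq:net}
\end{equation}
Give that block the class $a=(l,j)$, with $j$ from \Cref{lem:vanish}. There are $M=KM'$ classes. In an $\eta$-calm block with $\eta\le\eps^2$ we have $|\widetilde m_j-\mu_j|\le\eps^2+c_2$, whose integral is $3\eps$. So, for the same patterns,
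\begin{equation}
D(p'\|\widetilde m)=D(p'\|\mu)+O(\eps).
\label{eq:calm}
\end{equation}
All events from \Cref{lem:types} below use the filtered scores.

\emph{Step 2: the test.} Let $p^0$ be the restriction of $p$ to $[-R,0]$. Let $A$ be the event that $A(p^0)$ occurs and that an independent coin of bias $\exp(-n[\gamma_0-D(p^0\|\mu)])$ lands heads. Note that $D(p^0\|\lambda^l)-D(p^0\|\mu)=\ell(p,\lambda^l)$. By \eqref{eq:net} and \eqref{eq:calm} we may take
\[
\pi_0=e^{-n[\gamma_0+O(\eps)]},\qquad \pi_a=e^{-n[\gamma_0+\ell(p,\lambda^l)-O(\eps)]}.
\]
Set $N=\lceil n/\pi_0\rceil=e^{n[\gamma_0+O(\eps)]}$.

\emph{Step 3: the audits.} Take a minimiser in \Cref{lem:dual}(b) for $\lambda^l$ on $[-R,R]$, and let $p^l$ be its restriction to $\eps<|s|\le R$. Restriction cannot raise $D(\cdot\|\lambda^l)$, and it lowers $D(\cdot\|\mu)$ by at most $2\eps\log(1/\mu_*)$. Thus
\begin{equation}
D(p^l\|\lambda^l)+\tfrac12\bigl[\gamma_0-D(p^l\|\mu)\bigr]_+\le\gamma_0-r(\gamma_0,\lambda^l)+O(\eps).
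\label{eq:detector}
\end{equation}
For $a=(l,j)$ put $Z_a=\one_{A(p^l)}W_{j,k}$, where $k=\lfloor\eps n\rfloor$ and $W_{j,k}$ uses unfiltered scores around the centre. The two factors use disjoint times, so they are independent. By \Cref{lem:vanish,lem:types}, condition (i) of \Cref{lem:audit} holds and we may take
\[
u_a=e^{-n[D(p^l\|\lambda^l)+O(\eps)]},\qquad v_a=e^{-n[D(p^l\|\mu)-O(\eps)]},\qquad \xi_a=(2\rho^2)^k .
\]
Choose $\eta\le\eps^2$ so small that $N\xi_a\le1$ for all large $n$.

\emph{Step 4: conclusion.} Apply \Cref{lem:audit} with $z=n$. The failure probability in calm environments tends to $0$. Since $B_a+1\le2+n\sqrt{Nv_a}$, \eqref{eq:detector} gives
\[
(B_a+1)/u_a\le e^{n[\gamma_0-r(\gamma_0,\lambda^l)+O(\eps)]}.
\]
Multiplying by $\pi_a$ and using \eqref{eq:goodp} bounds the error by $Me^{-n[\kappa_0-O(\eps)]}$. The scheme uses $e^{n[\gamma_0+O(\eps)]}$ probes. Both bounds suffice when $\eps$ is small.
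\end{proof}

% ====================================================================
\section{The Three Regimes of Certification}
\label{sec:regimes}

We first combine the bounds at a given deadline, and then invert them.

\begin{theorem}[Optimal confidence at a given deadline]
\label{thm:main}
Fix $\mu$.
\begin{enumerate}
\item[(a)] \emph{(Exact exponent.)} If $\gamma>0$ and $\eta=\eta_\nu\to0$, then
\[
\lim_{\nu\to0}\ \nu\log\frac1{\delta_\eta^\star(e^{\gamma/\nu})}=\Lambda(\gamma).
\]
\item[(b)] \emph{(All deadlines.)} There is a constant $C_\mu$ such that, for all $\rho\le\min\{\mu_*/2,\Delta/8\}$ and $1\le H\le\infty$,
\[
\Bigl|\,\log\frac1{\delta^\star_\eta(H)}-\min\Bigl\{\frac12\log H,\ \frac\Delta\nu\log\frac\Delta\rho\Bigr\}\Bigr|\le\frac{C_\mu}\nu .
\]
For $H=\infty$ the right side may be replaced by $C(\Delta/\nu+\log K)$, with $C$ absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
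Part (a) follows from \Cref{thm:converse,thm:achieve}.

For (b), \Cref{thm:ceiling} gives $\delta^\star_\eta(H)\ge\frac12(C\Delta/\rho)^{-\Delta/\nu}$. For finite $H$, apply \Cref{lem:sparse} with $\lambda=g$ and $\alpha=2$. Here $\Psi=O(n)$, and $\ell^g_t\le\lceil dn\rceil\log2$ always, by \eqref{eq:half}. Summing over the $O(n)$ residue classes gives $\delta^\star_\eta(H)\ge H^{-1/2}e^{-O(n)}$.

In the other direction, let $k=\lfloor d/\nu\rfloor-1$ and use $N=\lfloor H/(2k)\rfloor$ blocks of length $2k$. If $N<3(K+1)$, then $\log H=O(n)$ and the bound $\delta^\star_\eta\le1$ suffices. Otherwise take the $K$ audits $Z_j=W_{j,k}$, let the test be a coin of bias $3(K+1)/N$, and put $z=4\sqrt K$. By \Cref{lem:audit,lem:vanish}, the scheme fails in a calm environment with probability at most $\frac1{16}+e^{-3}<\frac18$. It is sound at level
\[
\frac{6K(K+1)}N\Bigl(\frac ed\Bigr)^{2k}\Bigl(N(2\rho^2)^k+4\sqrt{KN}+1\Bigr)
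\le CK^3\Bigl\{\Bigl(\frac{C\rho}\Delta\Bigr)^{\Delta/\nu}+\frac{(e/d)^{2k}}{\sqrt N}\Bigr\}.
\]
Here we used $\Delta/\nu-4\le2k\le\Delta/\nu$ and $\Delta/\rho\le e^{\Delta/\nu}$. The second term is $H^{-1/2}e^{O(n)}$. For $H=\infty$, let $N\to\infty$.
\end{proof}

\begin{theorem}[Logarithmic, polynomial, and impossible regimes]
\label{thm:regimes}
Fix $\mu$, let $\nu\to0$ and $\delta=\delta_\nu$, and put $\kappa_\nu=\nu\log(1/\delta)$.
\begin{enumerate}
\item[(a)] If $\kappa_\nu\to\kappa\in(0,\kappa^\star)$, then $T^\star(\delta)=\Theta(\log(1/\delta))$.
\item[(b)] If $\kappa_\nu\to\kappa\in[\kappa^\star,\infty)$, then $T^\star(\delta)=\delta^{-\Lambda^{-1}(\kappa)/\kappa+o(1)}$. The exponent $\Lambda^{-1}(\kappa)/\kappa$ is continuous and strictly increasing, vanishes at $\kappa^\star$, and tends to $2$.
\item[(c)] If $\kappa_\nu\to\infty$ and $\limsup\kappa_\nu/\log(1/\nu)<\Delta$, then $T^\star(\delta)=\delta^{-2+o(1)}$.
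\item[(d)] If $\liminf\kappa_\nu/\log(1/\nu)>\Delta$, then $T^\star(\delta)=\infty$ for all small $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (a) is \Cref{prop:fast}. When all means equal $\frac12$, every certificate is an error. Changing measure to that environment gives $\delta\ge2^{-H}\Prb_\mu(\tau\le H)$, which is the lower bound.

By \Cref{prop:shape}, $\Lambda$ is a continuous increasing bijection from $[0,\infty)$ to $[\kappa^\star,\infty)$. So \Cref{thm:main}(a) gives $\nu\log T^\star\to\Lambda^{-1}(\kappa)$ in (b). Since $\Lambda$ is concave with $\Lambda(0)>0$, the ratio $\Lambda(\gamma)/\gamma$ is strictly decreasing, and its limit is $\frac12$. Parts (c) and (d) follow from \Cref{thm:main}(b) with $\eta=0$, because there $1/\nu=o(\log(1/\delta))$.
\end{proof}

\begin{remark}
Fix $K$, let $\nu\le\mu_*/2$, and let $\delta$ be small. With no deadline, \Cref{thm:main}(b) places the smallest certifiable gap at $\Delta\sim\nu\log(1/\delta)/\log\log(1/\delta)$. The ultimate resolution of perishable evidence is thus linear in the drift envelope, whereas the interval width of \Cref{sec:intro} scales as its cube root.
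\end{remark}

% ====================================================================
\section{The Induced Policy}
\label{sec:policy}

The schemes above are tuned to $\mu$, but they are sound whether or not the tuning is right. A short pilot phase can therefore choose among them, as in \Cref{alg:verse}. We regard the policy of \Cref{prop:fast} as a scheme with one block and no audits.

\begin{algorithm}[t]
\caption{VERSE decision episode}
\label{alg:verse}
\begin{algorithmic}[1]
\Require number of peers $K$, drift envelope $\nu=1/n$, level $\delta$
\State $P\gets\lceil n^3\rceil$ if $\nu\log(1/\delta)>\sqrt{\log n}$, and $P\gets\lceil n\rceil$ otherwise
\State Probe each peer $P$ times; let $\widehat\mu$ be the empirical means and $b$ their maximiser
\State Choose a shortest $\delta$-sound audit scheme for peer $b$ that certifies with probability at least $7/8$ in every constant environment within $P^{-1/3}$ of $\widehat\mu$; abandon if none exists
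\For{each block of the scheme}
  \State Draw a role uniformly and follow its probing schedule
  \State In the test role: \textbf{if} $A$ occurs \textbf{then return} \textsc{Exchange}$(b)$ at the centre
  \State In audit role $a$: $S_a\gets S_a+Z_a$; \textbf{if} $S_a\ge B_a$ \textbf{then} abandon
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[No knowledge of the means is needed]
VERSE is $\delta$-sound. For every $\mu$, it certifies peer $1$ within the bounds of \Cref{thm:regimes}(a)--(c) with $\Prb_\mu$-probability at least $7/8-o(1)$.
\end{proposition}
\begin{proof}
Given the pilot scores, VERSE runs a $\delta$-sound scheme in a time-shifted environment. So it is $\delta$-sound.

Under $\Prb_\mu$, Hoeffding's inequality gives $\|\widehat\mu-\mu\|_\infty\le P^{-1/3}$ and $b=1$ with probability $1-o(1)$. On this event, all environments in line 3 are $\eta$-calm with $\eta=2P^{-1/3}\to0$. The schemes of \Cref{prop:fast} and \Cref{thm:achieve} are therefore candidates in cases (a) and (b).

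In case (c) use the scheme of \Cref{thm:main}(b). With the long pilot, $\rho\le2\nu$, which changes the ceiling by $O(n)$. With the short pilot, the ceiling has order $n\log n$ while $\log(1/\delta)\le n\sqrt{\log n}$. The pilot itself costs $O(n)$ probes in cases (a) and (b), and $\delta^{-o(1)}$ in case (c).
\end{proof}

% ====================================================================
\section{Special Cases and Limits}
\label{sec:limits}

The first threshold is governed by a cubic analogue of the complexity $\max_kk\Delta_k^{-2}$ of \citet{abm}.

\begin{proposition}[Order of the threshold]
Let $G=\max_{k\ge2}k\Delta_k^{-3}$. Then $1/(192G)\le\kappa^\star\le4/(3\mu_*G)$.
\end{proposition}
\begin{proof}
Put $a_k=\frac14(k/G)^{1/3}$. For $k\ge2$ we have $a_k\le\Delta_k/4$ and $a_k-a_{k-1}\ge a_k/(3k)$. Split the ages in $[a_{k-1},a_k]$ evenly between peers $1$ and $k$. At these ages, any tent $\lambda^{k,y}$ displaces one of the two by at least $\Delta_k/2-a_k\ge a_k$. Pinsker's inequality bounds the integral in \eqref{eq:kappa} below by $a_k^3/(3k)=1/(192G)$.

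For the upper bound, average over the tents $\lambda^{j,\mu_1}$ with $2\le j\le k$. Since $\kl(\mu_j,z)\le2(\mu_j-z)^2/\mu_*$ for $z\in[\mu_j,\mu_1]$,
\[
\kappa^\star\le\frac{2}{(k-1)\mu_*}\int_0^{\Delta_k}(\Delta_k-a)^2\,da\le\frac{4\Delta_k^3}{3k\mu_*}.\qedhere
\]
\end{proof}

\begin{proposition}[Two symmetric peers]
\label{prop:two}
Let $\mu=(\frac12+d,\frac12-d)$ and
\[
\phi(\alpha)=\int_0^d\log\sum_x(\tfrac12+u)[x]^\alpha\,(\tfrac12+d)[x]^{1-\alpha}\,du .
\]
Then for $\gamma>0$,
\begin{equation}
\Lambda(\gamma)=\inf_{\beta>0}\frac{\gamma+\phi(-\beta)}\beta+\min_{1\le\alpha\le2}\frac{\gamma+2\phi(\alpha)}\alpha .
\label{eq:two}
\end{equation}
\end{proposition}
\begin{proof}
Flip the scores of peer $2$. Both peers then have mean $\mu_1$, and both coordinates of the symmetric tent equal $g(s)=\min\{\mu_1,\frac12+|s|\}$. Every excursion has average $\bar\lambda(s)\le\frac12+|s|$. By \Cref{lem:dual}(a), the right side of \eqref{eq:two} is $\max_{p\in\Pset_\gamma}\ell(p,g)+r(\gamma,g)$. This is at least $\Lambda(\gamma)$.

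By symmetry and convexity, some maximiser $p$ probes the peers equally and has a common frequency $f(s)$ of ones. We may assume that $f\ge\mu_1$, with equality for $s<-d$, since enforcing this cannot raise $D(p\|\mu)$ or lower $\ell(p,g)$. On $[-d,0]$, every excursion satisfies
\[
\tfrac12\kl(f,\lambda_1)+\tfrac12\kl(f,\lambda_2)\ge\kl(f,\bar\lambda)\ge\kl(f,g),
\]
while $\kl(f,g)=0$ for $s<-d$. Hence $\ell(p,\lambda)\ge\ell(p,g)$.

Next, $\min_j\lambda_j\le g\le\mu_1$ on $[-d,d]$. For $\alpha\in[1,2]$, the function $z\mapsto\sum_xz[x]^\alpha\mu_1[x]^{1-\alpha}$ is convex and minimal at $\mu_1$. So $\psi_\lambda\ge\psi_g$ and $r(\gamma,\lambda)\ge r(\gamma,g)$. Thus $g$ attains the infimum in \eqref{eq:Lambda} for this $p$.
\end{proof}

\begin{corollary}[Small-gap limit]
In \Cref{prop:two}, for fixed $z>0$ and $\Delta\to0$,
\[
\frac{\Lambda(z\Delta^3/12)}{\Delta^3/12}\longrightarrow
\begin{cases}
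(1+\sqrt z)^2,&z\le2,\\
2(1+\sqrt2)\sqrt z-1,&2\le z\le8,\\
z/2+2\sqrt z+3,&z\ge8.
\end{cases}
\]
\end{corollary}
\begin{proof}
Taylor expansion gives $12\phi(\alpha)/\Delta^3\to\alpha(\alpha-1)$ locally uniformly. The two rescaled objectives in \eqref{eq:two} therefore tend to $z/\beta+\beta+1$ and $z/\alpha+2\alpha-2$. The first is convex in $1/\beta$ and its limit has an interior minimiser, so its infimum converges too. Minimising gives the formula.
\end{proof}

For example, in this limit a confidence demand four times the threshold $\Delta^3/12$ corresponds to $z=1$, and so to the exponent $1/4$ in \Cref{thm:regimes}(b).

\begin{corollary}[Transient contacts]
Suppose the episode is cut off at an independent geometric time with hazard $e^{-\gamma/\nu}$ per probe, where $\gamma>0$, and let $\delta=e^{-\kappa/\nu}$. The best probability under $\Prb_\mu$ that a $\delta$-sound policy certifies peer $1$ before the cut-off tends to $1$ if $\kappa<\Lambda(\gamma)$, and to $0$ if $\kappa>\Lambda(\gamma)$.
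\end{corollary}
\begin{proof}
A policy can simulate the cut-off from its seed. For every $\eps>0$, the cut-off lies between $e^{(\gamma-\eps)/\nu}$ and $e^{(\gamma+\eps)/\nu}$ with probability tending to $1$. Apply \Cref{thm:converse,thm:achieve} and the continuity of $\Lambda$.
\end{proof}

% ====================================================================
\section{Discussion}
\label{sec:discussion}

The last corollary joins the two clocks of \citet{prose}. Drift $\nu$ and link hazard $h$ together permit a log-confidence of $\nu^{-1}\Lambda(\nu\log(1/h))$. Contacts must be exponentially long in $1/\nu$ to improve on $\kappa^\star/\nu$ at first order. For shorter contacts, the single-window rule of \Cref{prop:fast} already achieves the optimal confidence exponent.

The results have three main limitations. First, the mean trajectories are fixed in advance. A peer that steered its training in response to past scores would break the independence used in \Cref{lem:vanish}; our converses would still apply, but we do not know the matching rates. Second, the converses use binary scores, so a receiver facing less noisy scores may do better. Third, the exponents are for fixed $K$ and $\mu$, and we make no claim that line 3 of \Cref{alg:verse} can be computed efficiently.

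% ====================================================================
\section{Conclusion}
\label{sec:conclusion}

We determined the cost of certifying the best of several steady peers when the certificate must withstand Lipschitz drift. Fresh evidence gives the classical logarithmic cost up to a sharp threshold. Beyond it, stale evidence and a randomised stopping time give further confidence at a polynomial cost, with an exponent between $0$ and $2$ fixed by \eqref{eq:Lambda}. This ends at log-confidence $(\Delta/\nu)\log(\Delta/\nu)$, to first order, where reversals of the ranking can be hidden without changing the law of the probes.

\end{document}
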